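\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}

\title{\LARGE \bf Pitot-Aided Air Velocity Estimation in Unmodeled Wind with Unknown Aerodynamics via Random Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies air velocity estimation from an IMU and one Pitot tube when neither the wind nor the aerodynamics has a known model. The wind is any bounded field that is uniformly continuous in time and Lipschitz in space. The flight is assumed to stay in a compact envelope. There, the signs of the pitch and yaw control responses are known, and the specific force determines the two unmeasured velocity components through an unknown time-invariant map. We show that a vanishing random dither on the control surfaces lets the Pitot tube calibrate this map in flight, without any nominal maneuver. With noise-free sensors, the air velocity error tends to zero almost surely if the dithered surfaces produce pure moments, or if the wind is spatially uniform and the gyroscope is unbiased. An explicit residual bound holds otherwise. A finite-dimensional Riccati version satisfies a finite-time error bound. Conversely, under bounded angular rates, no deterministic strategy converges for all such airframes and winds, even with exact ground velocity and attitude. The same is true if the effect of the randomization fades like $t^{-\alpha}$ with $\alpha>1/2$, whereas a dither amplitude of order $t^{-1/2}$ suffices for our guarantee to hold in time average.
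\end{abstract}

\section{INTRODUCTION}

The forces on a fixed-wing unmanned aerial vehicle (UAV), and its margin to stall, depend on its velocity relative to the air. Small UAVs usually carry an inertial measurement unit (IMU) and one Pitot tube, which measures a single component of this vector. The two missing components determine the angle of attack and the sideslip angle. They are needed most in gusts, where they are hardest to infer.

Existing estimators supply the missing information through a model of the wind or of the airframe. Kinematic estimators treat the wind as constant or slowly varying and rely on maneuvers to turn the probe \cite{johansen,sun}. Without satellite navigation, Oliveira et al.\ \cite{oliveira} obtained local convergence of tilt and air velocity. Nyoba Tchonkeu, Berkane and Hamel \cite{source} made this convergence global under persistent excitation of the probe direction, and recovered the attitude almost globally; a variant with a barometer appears in \cite{baro}. In the windy flight reported in \cite{source}, the Pitot-only observer had errors of about $12$ and $9$~m/s in the missing components, attributed there to weak excitation. Wind and bias estimation were left open. Model-based estimators instead use aerodynamic coefficients that must be known beforehand \cite{lie,borup,cheng}. The work closest in aim to ours is that of Wenz and Johansen \cite{wenz}, who fit lift coefficients together with a Dryden wind model using satellite velocity. We know of no convergence guarantee for this problem when both models are absent.

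This paper gives such a guarantee and identifies the excitation that it requires. The excitation must be \emph{unpredictable}, since the wind can imitate the effect of any prescribed maneuver. We consider bounded winds that are uniformly continuous in time and Lipschitz in space, flights within a compact envelope, and control responses of known sign. The results are as follows.
\begin{itemize}
\item Suppose that the sensors are noise-free and that the specific force determines the missing components. Then an observer using a vanishing random dither has, almost surely, an asymptotic error of at most an explicit constant $\eta_0$ (Theorem~\ref{th:main}). This constant is zero for spatially uniform wind and an unbiased gyroscope. It is also zero, for all admissible winds and constant IMU biases, when the dithered surfaces produce pure moments.
\item A Riccati observer with a fixed sampling rate matches the best model in a given finite-dimensional family, up to a constant factor and explicit remainders, without flow angle measurements (Theorem~\ref{th:ric}).
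\item Under bounded angular rates, both ingredients are necessary. Deterministic strategies fail, as do those whose randomness fades like $t^{-\alpha}$ with $\alpha>1/2$, and this exponent is sharp (Theorem~\ref{th:nec}). Randomization also fails if the airframe is insensitive to the missing components (Proposition~\ref{pr:blind}).
\end{itemize}

Several tools are borrowed. Research aircraft calibrate their flow probes by requiring that the computed wind not follow test maneuvers \cite{bogel}. The dither is an instrumental variable \cite{soderstrom}, and randomized inputs are known to permit regression under arbitrary noise \cite{granichin}. Averaging over a circle comes from one-point gradient estimation \cite{flaxman}, and the refining partition is in the spirit of \cite{slivkins}. The Riccati update adapts the online Newton method \cite{hazan} with the projection of \cite{luo}.

\section{PRELIMINARY MATERIAL}

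We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The canonical basis of $\R^3$ is $\e_1,\e_2,\e_3$, and $\Pi:=[\e_2\ \e_3]^\top\in\R^{2\times3}$. The matrix $x^\times$ satisfies $x^\times y=x\times y$. Given a filtration $(\mathcal F_k)$, we set $\E_k:=\E[\,\cdot\,|\mathcal F_k]$. Two standard facts will be used.

The first is the maximal Azuma--Hoeffding inequality. Let $\Delta_k$ be real and $\mathcal F_{k+1}$-measurable, with $\E_k\Delta_k=0$ and $|\Delta_k|\le c_k$. If $c_k$ is $\mathcal F_k$-measurable and $\sum_kc_k^2\le b$ for a constant $b$, then
\begin{equation}
\mathbb P\Big(\sup_N\Big|\sum_{k<N}\Delta_k\Big|\ge x\Big)\le2e^{-x^2/(2b)}.\label{eq:azuma}
\end{equation}

The second combines Girsanov's theorem \cite[Sec.~3.5]{karatzas} with Pinsker's inequality. Let $W$ be a Brownian motion in $\R^3$, independent of a random element $\xi$. Let $\theta$ be progressively measurable with respect to $\xi$ and the past of $W$, with $\int_0^\infty|\theta|^2dt\le b$ for a constant $b$. Then the laws of
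\begin{equation}
(\xi,W)\quad\text{and}\quad\Big(\xi,\;W+\int_0^\cdot\theta\,dt\Big)\label{eq:girsanov}
\end{equation}
have the same null sets, and their total variation distance is at most $\sqrt b/2$.

\section{PROBLEM DESCRIPTION}

Let $p,v\in\R^3$ be the inertial position and velocity, $R\in\mathrm{SO}(3)$ the attitude, $\omega$ the body angular velocity, $a$ the specific force, and $u\in\R^{n_u}$ the controls. In a wind field $v_w(t,p)$, the vehicle obeys
\begin{equation}
\begin{aligned}
&\dot p=v,\qquad\dot v=Ra+g\e_3,\qquad\dot R=R\omega^\times,\\
&a=f(V_a,\omega,u),\qquad\dot\omega=h(V_a,\omega,u),
\end{aligned}\label{eq:model}
\end{equation}
where $V_a:=R^\top(v-v_w(t,p))$ is the air velocity. The \emph{airframe} $(f,h)$ is an unknown pair of $C^1$ maps. The measurements are
\begin{equation}
y=\e_1^\top V_a,\qquad a_m=a+b_a,\qquad\omega_m=\omega+b_\omega,
\end{equation}
with unknown constant biases $b_a,b_\omega$. The Pitot model is that of \cite{oliveira,source}.

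The controls are updated at instants $0=t_0<t_1<\cdots$, at most $T_s$ apart, according to
\begin{equation}
u(t)=\bar u_k+\varepsilon_kB_u\xi_k,\qquad t\in(t_k,t_{k+1}].\label{eq:dither}
\end{equation}
Here $\bar u_k$ is the autopilot command, $B_u\in\R^{n_u\times2}$ selects the yaw and pitch controls, and $\varepsilon_k\in(0,1]$ is the dither amplitude. The vectors $\xi_k$ are independent and uniform on the unit circle.

Let $\mathcal F_k:=\sigma(\xi_0,\dots,\xi_{k-1})$. The quantities $\bar u_k$, $\varepsilon_k$ and $t_{k+1}$ are $\mathcal F_k$-measurable, so the autopilot may use the estimates. The wind field, the biases and the initial state are deterministic. A random wind field independent of the dither is covered by conditioning on it.

\begin{assumption}[Wind]\label{as:wind}
The field $v_w$ is bounded and
\[
|v_w(t,p)-v_w(t',p')|\le\varpi(|t-t'|)+L_w|p-p'|,
\]
where $\varpi$ is bounded and nondecreasing, with $\varpi(0^+)=0$.
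\end{assumption}

A wind is called \emph{uniform} if it does not depend on $p$, in which case $L_w=0$.

\begin{assumption}[Envelope]\label{as:env}
There is a product $K=K_V\times K_\omega\times K_u$ of compact convex sets that contains $(V_a,\omega,u)$ at all times, for every sequence with $|\xi_k|\le1$.
\end{assumption}

\begin{assumption}[Control signs]\label{as:sign}
For some $\mu>0$, the matrix $D:=-\Pi\e_1^\times(\partial_uh)B_u$ satisfies $\zeta^\top D\zeta\ge\mu|\zeta|^2$ on $K$ for all $\zeta\in\R^2$.
\end{assumption}

\begin{assumption}[Sensitivity]\label{as:inv}
For each fixed $(V_{a,1},\omega,u)$, the map $\Pi V_a\mapsto f(V_a,\omega,u)$ is injective on $K$.
\end{assumption}

Assumption~\ref{as:wind} imposes no bandwidth, stationarity or smallness condition. Assumption~\ref{as:env} leaves stabilization to the autopilot. The rows of $D$ are the responses of $\dot\omega_3$ and $-\dot\omega_2$. Assumption~\ref{as:sign} therefore says that the rudder and elevator act with known signs and dominate their cross-coupling. Assumption~\ref{as:inv} involves all three force components, so the lift curve may fold at stall if drag separates the branches.

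Define
\begin{gather*}
\bar\mu:=\max_K\|D\|,\qquad\kappa:=1+2\bar\mu/\mu,\\
f_u:=\max_K\|(\partial_uf)B_u\|,
\end{gather*}
and
\begin{equation}
\eta_0:=\frac{4f_u}{\mu}\big(L_w+|b_\omega|\big).\label{eq:eta0}
\end{equation}
The ratio $f_u/\mu$ is a length. It compares the translation and the rotation caused by a surface deflection. We have $\eta_0=0$ if the surfaces produce pure moments, or if the wind is uniform and $b_\omega=0$.

The goal is to estimate $V_a$ without knowing $f$, $h$, $v_w$ or the biases.

\section{PROPOSED OBSERVER DESIGN}

Let $x_k:=(y,a_m,\omega_m,u)(t_k)\in\R^n$, with $n=7+n_u$, and let $U_k:=\Pi V_a(t_k)$. Both are $\mathcal F_k$-measurable. Under Assumption~\ref{as:inv}, the map $(V_a,\omega,u)\mapsto(y,a_m,\omega_m,u)$ is a continuous bijection from $K$ onto a compact set $\mathcal X$. Its inverse is continuous, so
\begin{equation}
U_k=G(x_k)\label{eq:G}
\end{equation}
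for an unknown uniformly continuous map $G:\mathcal X\to\R^2$. The airframe is thus an uncalibrated flow sensor, and we use the dither to calibrate it. All our estimates have the form $\hat V_k=y(t_k)\e_1+\Pi^\top\hat U_k$.

Below, the constants $C$ and those implied by $O(\cdot)$ depend only on $f,h,K,B_u,T_s,g$, the biases, and the bounds in Assumption~\ref{as:wind}.

\subsection{Response of the Pitot Tube to the Dither}

Choose an $\mathcal F_k$-measurable lag $0<\tau_k\le t_{k+1}-t_k$, and put $t_k^+:=t_k+\tau_k$. Integrate $\dot Q=Q\omega_m^\times$ from $Q(t_k)=I_3$ and compute
\begin{equation}
\begin{aligned}
q_k&:=Q(t_k^+)\e_1,\\
Y_k&:=y(t_k^+)-q_k^\top\Big(y(t_k)\e_1+\int_{t_k}^{t_k^+}Qa_m\,dt\Big).
\end{aligned}\label{eq:Y}
\end{equation}
The dither turns the probe by an angle of order
\[
\lambda_k:=\mu\varepsilon_k\tau_k^2/8.
\]
Its contribution to $Y_k$ may be far smaller than that of the gust. The next lemma shows that, after correlation with $\xi_k$, the gust carries the same factor $\lambda_k$ as the signal.

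\begin{lemma}\label{le:key}
Under Assumptions~\ref{as:wind}--\ref{as:sign}, there are $\tau_*,C>0$ such that, whenever $\tau_k\le\tau_*$,
\begin{equation}
\begin{aligned}
\E_k[\xi_k(\Pi q_k)^\top]&=\lambda_kJ_k,\\
\E_k[\xi_kY_k]&=\lambda_k(J_kU_k+\beta_k),
\end{aligned}\label{eq:moments}
\end{equation}
where $\zeta^\top J_k\zeta\ge|\zeta|^2$ for all $\zeta$, $\|J_k\|\le\kappa$, and
\begin{equation}
|\beta_k|\le\rho(\tau_k):=\eta_0+\kappa\varpi(\tau_k)+C\tau_k.\label{eq:rho}
\end{equation}
Moreover, $|\Pi q_k|\le C\tau_k$ and $|Y_k-(\Pi q_k)^\top U_k|\le\varpi(\tau_k)+C\tau_k$.
\end{lemma}

\begin{proof}
We drop the index $k$ where possible and write $s=t-t_k\in[0,\tau]$. Note that $v$ is bounded, because $V_a$ and $v_w$ are.

\emph{Step 1: an exact identity.} Let $w$ and $w^+$ be the winds at the vehicle at times $t_k$ and $t_k^+$, and set $X:=R^\top(v-w)$. Then $X(t_k)=V_a(t_k)$, and \eqref{eq:model} gives
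\[
\frac{d}{dt}(QX)=Q\big(a_m+b_\omega\times X-b_a+gR^\top\e_3\big).
\]
At time $t_k^+$ we have $y=q^\top QV_a$ and $V_a=X-R^\top(w^+-w)$. Hence
\begin{equation}
Y=q^\top(\Pi^\top U+d),\label{eq:identity}
\end{equation}
where
\begin{equation}
\begin{aligned}
d:={}&\int_{t_k}^{t_k^+}Q\big(b_\omega\times X-b_a+gR^\top\e_3\big)dt\\
&-(QR^\top)(t_k^+)\,(w^+-w).
\end{aligned}\label{eq:d}
\end{equation}
We have $|d|\le\varpi(\tau)+C\tau$ and $Q=I_3+O(s)$. This proves the last two bounds of the lemma.

\emph{Step 2: dependence on $\xi$.} A superscript $0$ denotes the flight with the same past and $\xi_k=0$. This flight is $\mathcal F_k$-measurable. The prefix $\delta$ denotes the difference from it at equal times. Since the times are equal, $\varpi$ does not enter the estimate
\[
|\delta V_a|\le C\|\delta R\|+|\delta v|+L_w|\delta p|.
\]
The maps $f,h$ are Lipschitz on $K$, and $|\delta u|\le C\varepsilon$. By Gronwall's inequality, $\delta p$, $\delta v$, $\delta R$, $\delta\omega$ and $\delta V_a$ are $O(\varepsilon s)$. Integrating $\delta\omega$ then shows that $\delta R$ and $\delta Q$ are $O(\varepsilon s^2)$. Also $|\delta\dot v|\le\varepsilon(f_u+Cs)$, so
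\[
|\delta p(t_k^+)|\le\int_{t_k}^{t_k^+}|\delta v|\,dt\le\tfrac12\varepsilon\tau^2(f_u+C\tau).
\]

We now bound the variation of \eqref{eq:d}. We have $|\delta X|\le|\delta v|+C\varepsilon s^2$ and $|\delta w^+|\le L_w|\delta p(t_k^+)|$. Since $\frac d{dt}(QR^\top)=Qb_\omega^\times R^\top$, we also have $\delta(QR^\top)=O(\varepsilon s^3)$. Therefore
\begin{equation}
\begin{aligned}
|\delta d|&\le\tfrac12\varepsilon\tau^2f_u(|b_\omega|+L_w)+C\varepsilon\tau^3\\
&\le\lambda(\eta_0+C\tau).
\end{aligned}\label{eq:deltad}
\end{equation}
Finally,
\[
\delta\dot Q\,\e_1=\delta Q(\omega_m\times\e_1)+Q^0(\delta\omega\times\e_1)
\]
equals $-\e_1^\times\delta\omega+O(\varepsilon s^2)$. This gives
\begin{equation}
\delta q=-\e_1^\times\int_0^\tau(\tau-s)\,\delta\dot\omega\,ds+O(\varepsilon\tau^3).\label{eq:deltaq}
\end{equation}

\emph{Step 3: averaging.} For $|\xi|\le1$, put $\chi_s(\xi):=h(V_a^0,\omega^0,\bar u+\varepsilon B_u\xi)$. The argument of $h$ lies in $K$. By Step 2,
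\[
\delta\dot\omega=\chi_s(\xi)-\chi_s(0)+O(\varepsilon s).
\]
By the divergence theorem, the mean of $\chi_s(\xi)\xi^\top$ over the unit circle is half the mean of the Jacobian of $\chi_s$ over the unit disk. Using $\E_k\xi=0$, \eqref{eq:deltaq} and $\e_1^\times=\Pi^\top\Pi\e_1^\times$, we obtain
\[
M:=\E_k[\xi q^\top]=\frac{\varepsilon\tau^2}{4}\big(\bar D^\top\Pi+O(\tau)\big),
\]
where $\bar D$ is an average of values of $D$ on $K$.

Choose $\tau_*$ so that the term $O(\tau)$ has norm at most $\mu/2$. Then $\|M\|\le\kappa\lambda$, and $J:=M\Pi^\top/\lambda$ has the stated properties. By \eqref{eq:identity}, equation \eqref{eq:moments} holds with
\[
\lambda\beta=Md^0+\E_k[\xi\,q^\top\delta d].
\]
The bound on $d^0$ from Step 1 and \eqref{eq:deltad} give \eqref{eq:rho}.
\end{proof}

\subsection{Air Velocity Estimation}

A \emph{cell of level} $j\ge1$ is a half-open dyadic cube of side $2^{-j}$ in $\R^n$. Each cell $\mathcal C$ stores three sums, all initially zero: $n_{\mathcal C}\in\R$, $A_{\mathcal C}\in\R^{2\times2}$ and $Z_{\mathcal C}\in\R^2$. A cell of level $j$ is \emph{complete} once $n_{\mathcal C}\ge j^8$. Its value is then $U_{\mathcal C}:=A_{\mathcal C}^{-1}Z_{\mathcal C}$, or zero if $A_{\mathcal C}$ is singular.

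The observer is given in Algorithm~\ref{alg}. It uses none of the constants in the assumptions.

\begin{algorithm}[ht]
\caption{Self-calibrating air velocity observer}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Let $\mathcal C$ be the incomplete cell of lowest level that contains $x_k$, and let $j_k$ be its level.
\State Output as $\hat U_k$ the value of the cell of level $j_k-1$ that contains $x_k$ (zero if $j_k=1$).
\State Apply \eqref{eq:dither} and compute \eqref{eq:Y} with $\tau_k=T_s/j_k$.
\State $n_{\mathcal C}\gets n_{\mathcal C}+\varepsilon_k^2$
\State $A_{\mathcal C}\gets A_{\mathcal C}+\varepsilon_k\xi_k(\Pi q_k)^\top$
\State $Z_{\mathcal C}\gets Z_{\mathcal C}+\varepsilon_k\xi_kY_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Any schedule with $\tau_k\le t_{k+1}-t_k\le T_s$ is allowed, including $t_k=kT_s$. Only the lag between the two Pitot readings has to shrink. Write $\tilde V_k:=\hat V_k-V_a(t_k)$, and define the long-run error
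\begin{equation}
\mathcal E:=\limsup_{N\to\infty}\Big(\frac1N\sum_{k<N}|\tilde V_k|^2\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:wind}--\ref{as:inv}, Algorithm~\ref{alg} satisfies, almost surely,
\begin{equation}
\sum_{k:\,|\tilde V_k|>\eta}\varepsilon_k^2<\infty\qquad\text{for every }\eta>\eta_0.\label{eq:energy}
\end{equation}
Moreover, the following hold almost surely.
\begin{enumerate}
\item[(i)] Let $\varepsilon_k=\bar\varepsilon(j_k)$, where $\bar\varepsilon(j)\in(0,1]$ is any sequence tending to zero. Then $\varepsilon_k\to0$ and
\[
\limsup_{k\to\infty}|\tilde V_k|\le\eta_0.
\]
If in addition $t_{k+1}=t_k+\tau_k$, then $t_k\to\infty$, and the estimate $\hat V_a(t):=\hat V_k$ on $[t_k,t_{k+1})$ satisfies $\limsup_{t\to\infty}|\hat V_a(t)-V_a(t)|\le\eta_0$.
\item[(ii)] If $\varepsilon_k=\varepsilon_0(k+1)^{-1/2}$, then $\mathcal E\le\eta_0$.
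\end{enumerate}
In particular, these limits are zero when $\eta_0=0$.
\end{theorem}

\begin{proof}
Fix a cell $\mathcal C$ of level $j\ge T_s/\tau_*$. Let $I_k$ be the indicator that step $k$ updates $\mathcal C$. It is $\mathcal F_k$-measurable, and $\sum_kI_k\varepsilon_k^2\le j^8+1$. By Lemma~\ref{le:key}, the six entries of
\begin{gather*}
I_k\varepsilon_k\big(\xi_k(\Pi q_k)^\top-\lambda_kJ_k\big),\\
I_k\varepsilon_k\big(\xi_kY_k-\lambda_k(J_kU_k+\beta_k)\big)
\end{gather*}
are martingale differences bounded by $CI_k\varepsilon_k$. By \eqref{eq:azuma}, the probability that one of their partial sums ever exceeds $j^5$ in absolute value is at most $12e^{-j^2/C}$.

At most $C2^{nj}$ cells of level $j$ meet $\mathcal X$, and $\sum_j2^{nj}e^{-j^2/C}<\infty$. By the Borel--Cantelli lemma, there is almost surely a level beyond which all these partial sums are bounded by $j^5$, in every cell.

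Consider a complete cell beyond that level, and put
\[
\Lambda:=\sum_kI_k\varepsilon_k\lambda_k=\frac{\mu T_s^2}{8j^2}\,n_{\mathcal C}\ge\frac{\mu T_s^2}{8}\,j^6.
\]
Let $\bar J$ and $\bar\beta$ be the averages of $J_k$ and $\beta_k$ with weights $I_k\varepsilon_k\lambda_k/\Lambda$. Then $\zeta^\top\bar J\zeta\ge|\zeta|^2$, so $\|\bar J^{-1}\|\le1$. Also $|\bar\beta|\le\rho(T_s/j)$.

Let $o_j$ be the largest oscillation of $G$ on a cell of level $j$. By uniform continuity, $o_j\to0$. For every $x\in\mathcal C\cap\mathcal X$, \eqref{eq:G} gives
\begin{align*}
A_{\mathcal C}/\Lambda&=\bar J+O(1/j),\\
\big(Z_{\mathcal C}-A_{\mathcal C}G(x)\big)/\Lambda&=\bar\beta+O(o_j+1/j).
\end{align*}
For large $j$, the matrix $A_{\mathcal C}$ is therefore invertible, and
\begin{equation}
|U_{\mathcal C}-G(x)|\le\eta_0+C\big(o_j+\varpi(T_s/j)+1/j\big).\label{eq:cell}
\end{equation}

The estimate $\hat U_k$ comes from a complete cell of level $j_k-1$ containing $x_k$. Thus, for each $\eta>\eta_0$, there is a finite $j_\eta$ such that $j_k>j_\eta$ implies $|\tilde V_k|\le\eta$. The steps with $j_k\le j_\eta$ update finitely many cells, each of which has $n_{\mathcal C}\le j_\eta^8+1$ at all times. This proves \eqref{eq:energy}.

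In case (i), a cell of level $j$ is updated at most $j^8/\bar\varepsilon(j)^2+1$ times. Hence $j_k\to\infty$, which gives the first two claims. It also follows that some cell of every level $j$ becomes complete. This takes at least $j^8$ steps of duration at least $T_s/j$, so $t_k\to\infty$. If $t_{k+1}=t_k+\tau_k$, then on $[t_k,t_{k+1})$ we have
\[
|V_a(t)-V_a(t_k)|\le\varpi(\tau_k)+C\tau_k\to0,
\]
which gives the last claim.

In case (ii), \eqref{eq:energy} says that $\sum1/(k+1)$ converges over the set $\{k:|\tilde V_k|>\eta\}$. By Kronecker's lemma, this set has density zero. The sequence $\tilde V_k$ is bounded, because only finitely many cell values escape \eqref{eq:cell}. Hence $\mathcal E\le\eta$ for every $\eta>\eta_0$.
\end{proof}

Theorem~\ref{th:main} places no excitation condition on the nominal flight, which may be straight and level. Nor does it require the flight to explore the envelope: a region visited finitely often does not affect the limit, and in case (i) a region visited infinitely often gets calibrated. If $\eta_0=0$ and $V_{a,1}>0$ on $K$, the errors in angle of attack and sideslip also tend to zero in case (i).

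\subsection{Full Attitude Estimation on $\mathrm{SO}(3)$}

With an unbiased IMU, the attitude follows by averaging the specific force in a gyro-stabilized frame. This idea is known \cite{vqf}, and we record it to complete the observer. Assume a magnetometer reading $m_{\mathcal B}=R^\top m_{\mathcal I}$, with $m_{\mathcal I}$ known and $\e_3\times m_{\mathcal I}\ne0$. Let $\dot\phi=\phi\omega_m^\times$ with $\phi(0)=I_3$, and set
\[
\hat z(t):=-\frac1{gt}\,\phi(t)^\top\int_0^t\phi\,a_m\,ds.
\]
Let $\hat R$ be a rotation nearest, in Frobenius norm, to
\[
\bar R:=[\e_3\ \ m_{\mathcal I}\ \ \e_3\times m_{\mathcal I}]^{-\top}\,[\hat z\ \ m_{\mathcal B}\ \ \hat z\times m_{\mathcal B}]^\top.
\]

\begin{proposition}\label{pr:att}
Under Assumptions~\ref{as:wind}--\ref{as:env}, if $b_a=b_\omega=0$, then $\|\hat R-R\|=O(1/t)$, with a constant that also depends on $m_{\mathcal I}$.
\end{proposition}

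\begin{proof}
Since $R=R(0)\phi$, integrating $\dot v$ gives
\[
R^\top\e_3-\hat z=R^\top\big(v(t)-v(0)\big)/(gt)=O(1/t).
\]
The matrix $\bar R$ is affine in $\hat z$ and equals $R$ when $\hat z=R^\top\e_3$. Finally, $\|\hat R-R\|_F\le2\|\bar R-R\|_F$.
\end{proof}

The wind at the vehicle changes over $[t,t+T]$ by
\[
\int_t^{t+T}(Ra+g\e_3)\,ds-\big[RV_a\big]_t^{t+T}.
\]
When $\eta_0=0$, Proposition~\ref{pr:att} and the continuous-time part of Theorem~\ref{th:main}(i) therefore recover these gust increments asymptotically, for every fixed $T$. A constant added to a uniform wind and to $v$ changes no measurement, so it cannot be recovered.

\subsection{Finite-Dimensional Implementation}

Algorithm~\ref{alg} needs growing memory and a shrinking lag. We now fix $\varepsilon_k=\varepsilon$ and $\tau_k=\tau$, and assume that the lower bound $\mu$, hence $\lambda=\mu\varepsilon\tau^2/8$, is known.

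Let $\psi_k\in\R^m$, with $|\psi_k|\le1$, be any regressor computed from the data up to $t_k$. It may contain functions of $x_k$, past samples, or the saturated output of another observer, such as that of \cite{source}. Let $\mathrm{sat}$ be the projection onto the disk of a known radius $\bar V\ge\max_K|V_a|$. Starting from $P_0=I_m$ and $\Theta_0\in\R^{m\times2}$, compute
\begin{equation}
\begin{aligned}
\hat U_k&=\mathrm{sat}(\Theta_k^\top\psi_k),\\
\Theta_k'&=\Theta_k+\frac{P_k\psi_k(\hat U_k-\Theta_k^\top\psi_k)^\top}{\psi_k^\top P_k\psi_k},\\
r_k&=Y_k-(\Pi q_k)^\top\hat U_k,\\
P_{k+1}^{-1}&=P_k^{-1}+\psi_k\psi_k^\top,\\
\Theta_{k+1}&=\Theta_k'+\lambda^{-1}r_kP_{k+1}\psi_k\xi_k^\top,
\end{aligned}\label{eq:ric}
\end{equation}
with $\Theta_k'=\Theta_k$ if $\psi_k=0$. For $\tau\le\tau_*$, Lemma~\ref{le:key} gives $|r_k|\le\bar r:=\varpi(\tau)+C(1+2\bar V)\tau$. For a random sequence $\zeta$, write $\|\zeta\|_N^2:=\frac1N\sum_{k<N}\E|\zeta_k|^2$.

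\begin{theorem}\label{th:ric}
Let Assumptions~\ref{as:wind}--\ref{as:sign} hold and $\tau\le\tau_*$. Let $\Theta$ be any deterministic matrix with $|\Theta^\top\psi_k|\le\bar V$ almost surely for all $k$. Then, for all $N\ge1$,
\begin{equation}
\begin{aligned}
\|\hat U-U\|_N\le{}&(2\kappa+1)\|\Theta^\top\psi-U\|_N\\
&+2\rho(\tau)+\sqrt{\Gamma_N/N},
\end{aligned}\label{eq:oracle}
\end{equation}
where $\Gamma_N:=\|\Theta-\Theta_0\|_F^2+(\bar r/\lambda)^2\,m\log(1+N/m)$.
\end{theorem}

\begin{proof}
Put $e_k:=\hat U_k-\Theta^\top\psi_k$, $\nu_k:=U_k-\Theta^\top\psi_k$, and
\[
\mathcal L_k:=\mathrm{tr}\big((\Theta_k-\Theta)^\top P_k^{-1}(\Theta_k-\Theta)\big).
\]
Define $\mathcal L_k'$ likewise with $\Theta_k'$ in place of $\Theta_k$. For $\psi_k\neq0$, expanding the square gives
\[
\mathcal L_k'-\mathcal L_k=\frac{|e_k|^2-|(\Theta_k-\Theta)^\top\psi_k|^2}{\psi_k^\top P_k\psi_k}\le0,
\]
since $\mathrm{sat}$ is nonexpansive and fixes $\Theta^\top\psi_k$. Because $(\Theta_k'-\Theta)^\top\psi_k=e_k$, we also have
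\[
\mathcal L_{k+1}=\mathcal L_k'+|e_k|^2+\frac{2r_k}{\lambda}\xi_k^\top e_k+\frac{r_k^2}{\lambda^2}\psi_k^\top P_{k+1}\psi_k.
\]
Lemma~\ref{le:key} gives $\E_k[r_k\xi_k]=\lambda\big(J_k(\nu_k-e_k)+\beta_k\big)$. Hence
\begin{align*}
\E_k\mathcal L_{k+1}\le{}&\mathcal L_k-|e_k|^2+2|e_k|\big(\kappa|\nu_k|+\rho(\tau)\big)\\
&+(\bar r/\lambda)^2\psi_k^\top P_{k+1}\psi_k.
\end{align*}
With $l_k:=\psi_k^\top P_k\psi_k$, we have
\[
\psi_k^\top P_{k+1}\psi_k=\frac{l_k}{1+l_k}\le\log(1+l_k)=\log\frac{\det P_k}{\det P_{k+1}}.
\]
Since $\mathrm{tr}\,P_N^{-1}\le m+N$, these terms sum to at most $m\log(1+N/m)$. Summing over $k<N$ and using the Cauchy--Schwarz inequality yields
\[
\|e\|_N^2\le2\|e\|_N\big(\kappa\|\nu\|_N+\rho(\tau)\big)+\Gamma_N/N.
\]
Thus $\|e\|_N\le2\kappa\|\nu\|_N+2\rho(\tau)+\sqrt{\Gamma_N/N}$. The claim follows from $\hat U-U=e-\nu$.
\end{proof}

The dither amplitude enters \eqref{eq:oracle} explicitly only through the transient term. The bound also tolerates Pitot noise. Suppose that $y$ is corrupted by a signal $n_y(t)$ that does not depend on the dither, with $|n_y|\le\bar n$. Then $Y_k$ changes by $n_y(t_k^+)-q_k^\top\e_1n_y(t_k)$, and the first of these terms is uncorrelated with $\xi_k$. Hence \eqref{eq:oracle} holds with $\rho+\kappa\bar n$ and $\bar r+2\bar n$ in place of $\rho$ and $\bar r$.

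\section{NECESSITY OF RANDOM EXCITATION AND AERODYNAMIC SENSITIVITY}

In this section the winds are uniform and are denoted by $w(t)$. The initial values of $p,v,R,\omega,u$ are fixed.

A \emph{strategy} is any causal Borel rule that selects instants $t_k\to\infty$, controls that are constant on each $(t_k,t_{k+1}]$, and estimates $\hat V_k$. It may use a random seed $\xi$ with values in a Polish space. It may also use the exact past of $p,v,R,\omega,a,y$, which we call the \emph{data}. This is more than our observers receive.

For $c\perp\e_1$, define the shifted airframe
\[
(f_c,h_c)(V_a,\omega,u):=(f,h)(V_a-c,\omega,u).
\]
The shift models an offset in the zero-lift and zero-side-force directions. It preserves Assumptions~\ref{as:sign}--\ref{as:inv} on the translated envelope.

\begin{lemma}\label{le:gauge}
Fix a strategy and a seed. If $(f,h)$ flies in the wind $w$ with attitude $R$, then $(f_c,h_c)$ in the wind $w-Rc$ produces the same data, and its air velocity is larger by $c$. Conversely, if $(f_c,h_c)$ flies in $\tilde w$ with attitude $R$, then $(f,h)$ in $\tilde w+Rc$ produces the same data.
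\end{lemma}

\begin{proof}
We have $R^\top(v-w+Rc)=V_a+c$ and $\e_1^\top c=0$. Forces, moments and Pitot readings therefore coincide along the given motion. The claim follows from uniqueness of solutions of \eqref{eq:model}, by induction over the control intervals.
\end{proof}

Fix $\bar w,L>0$. Let $\mathcal W$ be the set of $C^1$ winds with $|w|\le\bar w$ and $|\dot w|\le L$. For $\tilde w\in\mathcal W$, let $R^\xi[\tilde w]$ be the attitude of the shifted airframe under the seed $\xi$. The strategy is \emph{$\alpha$-fading} if there are a seed $\xi^\circ$ and a constant $C_0$ such that
\begin{equation}
\Big\|\frac{d^i}{dt^i}\big(R^\xi[\tilde w]-R^{\xi^\circ}[\tilde w]\big)\Big\|\le\frac{C_0}{(1+t)^\alpha},\quad i=0,1,2,\label{eq:fading}
\end{equation}
for all $\xi$, all $\tilde w\in\mathcal W$ and almost all $t$. This limits only the effect of the seed. A deterministic strategy is $\alpha$-fading for every $\alpha$, however rich its maneuvers are.

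\begin{theorem}\label{th:nec}
Let $c\perp\e_1$ satisfy $0<|c|\le\frac12\min\{\bar w,L/\Omega\}$. Suppose that a strategy keeps the flights of $(f,h)$ and $(f_c,h_c)$ defined for all time, with $|\omega|\le\Omega$, for all seeds and all winds in $\mathcal W$. If it is deterministic, or $\alpha$-fading with $\alpha>1/2$, then for one of these two airframes and some wind in $\mathcal W$,
\[
\mathbb P\big(\mathcal E\ge|c|/2\big)>0.
\]
\end{theorem}

\begin{proof}
Write $\mathcal E_1(w,\xi)$ and $\mathcal E_2(w,\xi)$ for the long-run errors with the original and the shifted airframe. If $w\in\frac12\mathcal W$, then $\tilde w:=w-Rc$ lies in $\mathcal W$. By Lemma~\ref{le:gauge} the two flights produce the same estimates, so
\begin{equation}
\mathcal E_1(w,\xi)+\mathcal E_2(\tilde w,\xi)\ge|c|.\label{eq:sum}
\end{equation}
For a deterministic strategy, taking $w=0$ finishes the proof.

In general, $\tilde w$ depends on the seed, and we must remove this dependence. Suppose, for contradiction, that $\mathcal E_1<|c|/2$ and $\mathcal E_2<|c|/2$ almost surely for each fixed wind in $\mathcal W$.

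\emph{Step 1: a random wind.} Fix $0<\gamma<\alpha-1/2$. Let $\mathcal A:=(d/dt+1)^2$ and $\sigma(t):=\sigma_0(1+t)^{-\gamma}$. Let $w$ solve the linear stochastic equation
\[
\mathcal Aw=\sigma\dot W,\qquad w(0)=\dot w(0)=0,
\]
where $W$ is a Brownian motion independent of $\xi$. The equation is exponentially stable, so the $l$-th moment of $\sup_{[i,i+1]}(|w|+|\dot w|)$ is of order $i^{-\gamma l}$. Taking $l>1/\gamma$ shows that $w$ and $\dot w$ are almost surely bounded. For small $\sigma_0$, the event $H:=\{w\in\frac12\mathcal W\}$ therefore has positive probability. By Fubini's theorem, $\mathcal E_1(w,\xi)<|c|/2$ almost surely on $H$.

\emph{Step 2: a change of wind that does not involve the seed.} On $\mathcal W$, define the Borel map
\[
\Psi(w'):=w'+R^{\xi^\circ}[w']\,c.
\]
By Lemma~\ref{le:gauge}, $R^{\xi^\circ}[w']$ is the attitude of $(f,h)$ in the wind $\Psi(w')$ under the seed $\xi^\circ$. Hence $\Psi(w')$ determines $w'$, and $\Psi$ is injective. The set
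\[
\mathcal N:=\big\{(\xi,\Psi(w')):\ w'\in\mathcal W,\ \mathcal E_2(w',\xi)\ge|c|/2\big\}
\]
is Borel, as an injective Borel image of a Borel set. For each value of the second coordinate, its section is a null set of seeds, by injectivity and our supposition. Thus $\mathcal N$ is null for the product law of $(\xi,w)$.

\emph{Step 3: change of measure.} On $H$ we have $\Psi(\tilde w)=w+\Delta$, where
\[
\Delta:=\big(R^{\xi^\circ}[\tilde w]-R^\xi[\tilde w]\big)c.
\]
The process $\Delta$ is a causal function of $(\xi,W)$, and $\Delta(0)=\dot\Delta(0)=0$. By \eqref{eq:fading}, on $H$,
\[
|\mathcal A\Delta|\le4C_0|c|(1+t)^{-\alpha}.
\]
On the whole probability space, set $\theta(t):=\mathcal A\Delta(t)/\sigma(t)$ when $\mathcal A\Delta(t)$ is defined and obeys this bound, and $\theta(t):=0$ otherwise. Since $2(\alpha-\gamma)>1$, the integral $\int_0^\infty|\theta|^2dt$ is bounded by a constant.

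Let $\check w$ solve $\mathcal A\check w=\sigma(\dot W+\theta)$ from zero initial data. By \eqref{eq:girsanov}, $(\xi,\check w)\notin\mathcal N$ almost surely. On $H$ we have $\check w=w+\Delta=\Psi(\tilde w)$. Hence $\mathcal E_2(\tilde w,\xi)<|c|/2$ almost surely on $H$. Together with Step 1, this contradicts \eqref{eq:sum}.
\end{proof}

Theorem~\ref{th:nec} applies in particular to deterministic maneuvers that satisfy the persistent excitation condition of \cite{source}. Its lower bound does not improve with faster sampling. In the same winds, with an unbiased gyroscope, the term $\rho(\tau)$ in Theorem~\ref{th:ric} is $O(\tau)$, and the limit in Theorem~\ref{th:main} is zero.

The exponent $1/2$ cannot be lowered. Take $f=-V_a$, $h=u-\omega$, $B_u=[\e_3\ \ {-\e_2}]$ and $t_k=kT_s$. Use a locally exponentially stable attitude hold, started at rest at its set point. For small $\varepsilon_0$, Assumptions~\ref{as:wind}--\ref{as:inv} hold in all winds of $\mathcal W$, for this airframe and its shifts, with $D=I_2$ and $\eta_0=0$. By exponential stability, the dither $\varepsilon_k=\varepsilon_0(k+1)^{-\alpha}$ is $\alpha$-fading. Every estimator fails for $\alpha>1/2$, whereas Algorithm~\ref{alg} achieves $\mathcal E=0$ for $\alpha=1/2$.

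Finally, randomization cannot replace the information carried by the airframe.

\begin{proposition}\label{pr:blind}
Let $f$ and $h$ be independent of $\Pi V_a$. Suppose that a strategy with $t_k=kT_s$ keeps the flight defined, with $|\omega|\le\Omega$, for all seeds and all continuous uniform winds bounded by $\bar w$. Then there is a uniform wind satisfying Assumption~\ref{as:wind} in which, with positive probability, $\tilde V_k$ does not tend to zero.
\end{proposition}

\begin{proof}
Choose a compact set $\mathcal K$ of continuous paths on $[0,T_s]$, starting at zero, with Wiener measure at least $0.9$. Choose $\sigma>0$ so that the paths in $\sigma\mathcal K$ are bounded by $\bar w$. On each $[t_{2i},t_{2i+1}]$, let $w$ be $\sigma$ times an independent Brownian path conditioned on $\mathcal K$. On $[t_{2i+1},t_{2i+2}]$, let it return linearly to zero. Every realization is bounded and uniformly continuous.

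Fix $i$, the seed, and the wind before $t_{2i}$. On $[t_{2i},t_{2i+1}]$, first let $w=\sigma W$ be unconditioned. For a nonzero $c\perp\e_1$, set
\[
\tilde w:=w-\frac{t-t_{2i}}{T_s}\,Rc.
\]
When $W\in\mathcal K$, the derivative of the subtracted term is bounded by $|c|(\Omega+1/T_s)$. Replace this derivative by zero whenever it is undefined or exceeds that bound. By \eqref{eq:girsanov}, the laws of $w$ and $\tilde w$ are within $0.1$ in total variation, for a small $c$ that does not depend on $i$, the seed or the past.

When $W\in\mathcal K$, the two winds give the same data, and their air velocities at $t_{2i+1}$ differ by $c$. One of the two paths then lies in the set $\mathcal S$ of paths for which $|\tilde V_{2i+1}|\ge|c|/2$. Hence $2\,\mathbb P(w\in\mathcal S)+0.1\ge0.9$, which gives
\[
\mathbb P(w\in\mathcal S\mid W\in\mathcal K)\ge0.3.
\]
This holds for every $i$. By the reverse Fatou lemma, $|\tilde V_k|\ge|c|/2$ infinitely often with probability at least $0.3$. Fubini's theorem then provides a fixed wind with this property.
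\end{proof}

\section{CONCLUSION}

Under Assumptions~\ref{as:wind}--\ref{as:inv}, one Pitot tube, an IMU and a vanishing random dither determine the air velocity asymptotically, without a model of the wind or of the airframe. The limit is exact when $\eta_0=0$ and is within $\eta_0$ otherwise. Under bounded angular rates, deterministic maneuvers cannot achieve this, and $1/2$ is the critical decay exponent of the randomization.

The exact limit requires noise-free sensors, growing memory and a shrinking lag, and the convergence may be slow. The Riccati observer removes these three requirements at the price of the terms in \eqref{eq:oracle}. The analysis assumes the projection law for the Pitot tube, time-invariant aerodynamics and no actuator lag, and the attitude result assumes an unbiased IMU. Relaxing these assumptions and testing the observers in flight remain to be done.

\end{document}
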